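# The minimax error of the manifold energy statistic

Claude

*Autonomous unpublished manuscript*

**Abstract:** The manifold energy statistic compares two samples through geodesic distances that are themselves estimated from the data. We determine how accurately any method can reproduce the statistic based on the true distances. Let two samples of comparable sizes, $N$ in total, lie without noise on an unknown closed connected $\mathcal C^2$ manifold of dimension $d\ge2$. Suppose that its reach is bounded below by a small constant and that both densities take values in $[a,b]$, where $0<a<1<b$. Then the minimax error is
$$N^{-2/d}\exp\{-(\kappa+o(1))\sqrt{\log N}\},\qquad \kappa^2=\frac8d\log\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a}.$$
The exponent $2/(3d)$ of Chu and Dai can thus be tripled, and no larger exponent holds uniformly over this model. In the same model, the geodesic energy distance is estimable at the parametric rate if and only if $d\le4$.

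**Keywords and phrases:** Energy distance, geodesic distance, minimax lower bound, moment matching, velocity averaging.

**Contents:** 1. Introduction; 2. Methods; 3. Theoretical results; 4. Discussion; Appendix; References.

## 1. Introduction

Energy statistics compare two distributions by contrasting the distances between samples with the distances within them [14]. When the observations lie on a low-dimensional manifold, it is natural to measure distance along the manifold. Chu and Dai [6] proposed such a test, replacing the unknown geodesic distance by the ISOMAP graph distance [15]. Their theory rests on one approximation result, derived from [3]. With $N$ observations on a $d$-dimensional $\mathcal C^2$ manifold, their statistic is within $O((\log N/N)^{2/(3d)})$ of the oracle statistic that uses the true distances. We ask how far this bound can be improved.

Better estimates of geodesic distances are available. Arias-Castro and Chau [4] and Aamari, Berenfeld and Levrard [1] obtain a uniform error of order $(\log N/N)^{2/d}$, which passes to the energy statistic. Both papers also give lower bounds, for unfavorable point configurations in [4] and for the largest relative error over all pairs in [1]. Neither lower bound applies to an average of distances from a random sample. Errors made in different parts of the manifold could cancel in such an average, and one might expect a polynomial gain.

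We show that cancellation gains exactly a factor $\exp\{-(\kappa+o(1))\sqrt{\log N}\}$ when the densities are only known to lie between two constants. The lower bound excludes any polynomial gain. The upper bound is $o(N^{-2/d})$, which settles the borderline dimension $d=4$ for root-$N$ estimation of the energy distance. Table 1 compares the results.

TABLE 1
*Error in approximating the oracle statistic, under the model of Section 2.2.*

| Method | Error | Root-$N$ estimate of the energy distance |
|---|---|---|
| Graph distance [6] | $(\log N/N)^{2/(3d)}$ | not implied |
| Uniform distance estimates [1, 4] | $(\log N/N)^{2/d}$ | $d\le3$ |
| Minimax rate (this paper) | $N^{-2/d}e^{-(\kappa+o(1))\sqrt{\log N}}$ | if and only if $d\le4$ |

A simple example explains the obstruction. Cover a sphere with tiny bulges and dents. If bulges slightly outnumber dents, geodesic distances grow on average. With a known sampling density, the excess could be estimated from the bumps that receive an observation. An unknown density, however, may favor the dents. Correcting for this requires several observations near a single bump, and large clusters are rare. We choose the densities so that clusters of up to about $\sqrt{\log N}$ points carry no information on the excess.

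Our statistical tools are polynomial approximation and moment matching, as developed for functional estimation in [11, 16] and for unknown sampling weights in [17]. The estimator is related to the higher-order U-statistics of [13]. We also recall, but have not been able to check, recent work of Aronow, Lopatto and coauthors in which factors $e^{-c\sqrt{\log N}}$ arise in regression with a rough design. We claim no novelty for that mechanism in Euclidean regression.

The geometric difficulty is that distance is a minimum over paths, and shortest paths react to perturbations of the manifold. We show that oscillating perturbations of the metric have little effect on average. The argument combines the idea of the segment inequality [5] with velocity averaging from kinetic theory [10, 7].

## 2. Methods

### 2.1. Background: the oracle statistic

Let $\mathcal M\subset\mathbb R^p$ have geodesic distance $\rho$ and volume measure $V$. Let $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_m\sim\nu$ be independent observations on $\mathcal M$, and put $N=n+m$. The energy distance and the oracle statistic are
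$$D(\mu,\nu)=2E\rho(X_1,Y_1)-E\rho(X_1,X_2)-E\rho(Y_1,Y_2),$$
$$T_{nm}=\frac2{nm}\sum_{i,j}\rho(X_i,Y_j)-\frac1{n^2}\sum_{i,j}\rho(X_i,X_j)-\frac1{m^2}\sum_{i,j}\rho(Y_i,Y_j).\tag{1}$$

### 2.2. Our setting: a uniform model

Fix integers $2\le d<p$ and numbers $0<a<1<b$ and $0<\tau<R$, where $R$ is the radius of the $d$-sphere of volume one. The reach of a set is the supremum of the distances within which every point has a unique nearest point in the set [9]. We assume the following.

(B1) $\mathcal M$ belongs to the class $\mathfrak M$ of compact connected $d$-dimensional $\mathcal C^2$ submanifolds of $\mathbb R^p$, without boundary, with reach at least $\tau$ and volume at most $1/a$.

(B2) $\mu$ and $\nu$ have continuous densities with respect to $V$, with values in $[a,b]$.

(B3) $n,m\to\infty$ and $n/N\to\lambda\in(0,1)$.

On a connected manifold with $d\ge2$, Conditions (A1)–(A2) of [6] imply (B1)–(B2) for some $a,b,\tau$. An estimator is any measurable function of the observations, and may depend on $d,p,a,b,\tau$. Define
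$$\beta(a,b)=\log\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a},\qquad \kappa=\sqrt{\frac{8\beta(a,b)}d},\qquad \Delta_n(s)=n^{-2/d}e^{-s\sqrt{\log n}}.$$
Note that $\cosh\beta(a,b)=(a+b)/(b-a)$.

### 2.3. A bias-corrected statistic

Let $r>0$ be a small constant, and write $B_t$ for the ball of radius $t$ about $0\in\mathbb R^d$. A *chart* is a system of orthonormal coordinates $(x,y)\in\mathbb R^d\times\mathbb R^{p-d}$ in which $\mathcal M\cap\{|x|<4r,\ |y|<8r\}$ is the graph of a function $u$ on $B_{4r}$, with $|u|\le5r$, $|\nabla u|\le1$ and $|\nabla^2u|\le C$. An *atlas* is a family of boundedly many charts, indexed by $\alpha$, such that the balls of radius $r$ about their origins cover $\mathcal M$. It carries a partition of unity $\zeta_\alpha$, supported over $B_{2r}$ and with bounded Lipschitz constants.

Fix a smooth probability density $\chi$ supported in $B_1$, and let $\chi_t(x)=t^{-d}\chi(x/t)$. For a sample of size $n$ and a large constant $C_1$, put
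$$H=C_1(\log n/n)^{1/d},\qquad j_*=\lceil(\log n)^{2/3}\rceil,\qquad L=e^{-j_*}.$$

Given a pilot $\mathcal M_0\in\mathfrak M$, call $\mathcal M\in\mathfrak M$ a *candidate* if the Hausdorff distance satisfies $d_H(\mathcal M,\mathcal M_0)\le H^2/2$. By Lemma A.1, one atlas serves all candidates. In chart $\alpha$, let $u_0$ and $u$ describe $\mathcal M_0$ and $\mathcal M$, and set $z=u-u_0$ and $G=(I+\nabla u_0\nabla u_0^\top)^{-1}$. For $c\in B_{3r}$ and $v\in\{e_i+e_j:1\le i\le j\le d\}$, define
$$\Theta^{\mathcal M}_{\alpha,v}(c)=\int\chi_L(c-x)\Big\{-z^\top G\,\partial_v^2u_0+\tfrac12\,\partial_vz^\top G\,\partial_vz\Big\}\,dx.\tag{2}$$
This measures the local average change of the metric in direction $v$. Write $\|\Theta\|=\sum_{\alpha,v}\int_{B_{3r}}|\Theta_{\alpha,v}(c)|\,dc$.

> **Algorithm 1: Estimate geodesic distance in mean**
>
> **Data:** $n$ observations from $\mu$.
> **Result:** A distance estimate $\tilde\rho$.
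>
> 1. From the first half of the data, obtain the pilot $\mathcal M_0$ of Lemma A.1(c).
> 2. From the second half, compute the estimates $\hat\Theta$ of Lemma A.4.
> 3. Choose a candidate $\tilde{\mathcal M}$ that minimizes $\|\Theta^{\tilde{\mathcal M}}-\hat\Theta\|$ to within $n^{-2}$.
> 4. Let $\tilde\rho(x,y)$ be the geodesic distance in $\tilde{\mathcal M}$ between the points nearest to $x$ and $y$, or $0$ if these are not unique.

The choices in Steps 1 and 3 are made from countable subfamilies that are dense for $d_H$ and $\|\cdot\|$, respectively, so they are measurable.

To form the statistic, split the $X$-sample into three nearly equal parts and run Algorithm 1 on each. Every pair of observations avoids at least one part. We define $\tilde T_{nm}$ by replacing each off-diagonal distance in (1) with the estimate from the first such part.

## 3. Theoretical results

### 3.1. Notations

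Constants $C$, and those implied by $O(\cdot)$ and $\asymp$, may depend on $d,p,a,b,\tau$ and on fixed tuning parameters. They do not depend on $\mathcal M,\mu,\nu$ or the sample sizes, which are assumed large. An unlabelled supremum is over all triples satisfying (B1)–(B2). An unlabelled infimum is over all estimators $T'$.

### 3.2. Asymptotic results

We first bound the mean error of the distance estimate. The lemmas used below are proved in the Appendix.

**Proposition 3.1.** *For every $s<\kappa$, Algorithm 1 can be tuned so that*
$$\sup E\iint|\tilde\rho(x,y)-\rho(x,y)|\,dV(x)\,dV(y)\le C\Delta_n(s).$$

*Proof.* By Lemma A.1(c), $\mathcal M$ fails to be a candidate with probability at most $n^{-2}$. This event contributes $O(n^{-2})$, because diameters in $\mathfrak M$ are bounded. When $\mathcal M$ is a candidate, Step 3 gives
$$\|\Theta^{\tilde{\mathcal M}}-\Theta^{\mathcal M}\|\le2\|\hat\Theta-\Theta^{\mathcal M}\|+n^{-2}.$$
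By Lemma A.4, the right side has conditional expectation $O(\Delta_n(s))$. Lemma A.3 now bounds the risk by $C\{\Delta_n(s)+L^{1/6}H^2+H^3/L\}$. The last two terms are $o(\Delta_n(s))$. □

**Theorem 3.1.** *Consider the model (B1)–(B3).*

*(a) For every $s<\kappa$, the statistic $\tilde T_{nm}$ can be tuned so that*
$$\sup E|\tilde T_{nm}-T_{nm}|\le C\Delta_N(s).$$

*(b) For every $s>\kappa$,*
$$\liminf_{N\to\infty}\ \inf\ \sup\ P\big(|T'-T_{nm}|\ge\Delta_N(s)\big)\ge\tfrac12.$$

*Consequently, $\inf\sup E|T'-T_{nm}|=\Delta_N(\kappa+o(1))$.*

Neither the exponent nor $\kappa$ depends on the ambient dimension or on $\tau$. The lower bound uses only hypersurfaces that are $\mathcal C^2$-close to a round sphere, and pairs of distributions whose energy distance stays away from zero.

*Proof.* (a) Each pair of observations is independent of the estimate applied to it, and has joint density at most $b^2$. The absolute values of the weights in (1) sum to $4$. The claim follows from Proposition 3.1 and (B3).

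(b) Choose $a<a'<1<b'<b$ so that $\beta'=\beta(a',b')$ satisfies $\kappa':=\sqrt{8\beta'/d}<s$. An integer $k$ and a scale $h\to0$ will be chosen in Step 4.

*Step 1: the manifolds.* Let $S\subset\mathbb R^{d+1}\subset\mathbb R^p$ be the sphere of radius $R$, with metric $g_0$, distance $\rho_0$ and volume $V_0$. Take a maximal $2h$-separated set $\{c_j\}$ in $S$, with Voronoi cells $A_j$. Then $B(c_j,h)\subset A_j\subset B(c_j,2h)$. Fix a small $\theta\in(0,1/4)$, and call $B(c_j,\theta h)$ the *core* of $A_j$.

For a small fixed $\epsilon_0>0$, choose smooth functions $w_j\ge0$, supported in the cores, with
$$\int w_j\,dV_0=\epsilon_0h^2V_0(A_j),\qquad|\nabla^iw_j|\le C_\theta\epsilon_0h^{2-i}\quad(i=0,1,2).$$
Given signs $\sigma_j=\pm1$, put $w=\sum_j\sigma_jw_j$ and
$$\mathcal M_w=\{(1+w(x))x:x\in S\}.$$
The reach is stable under $\mathcal C^2$-small deformations [9, Theorem 4.19], and $\tau<R$. Hence $\mathcal M_w\in\mathfrak M$ if $\epsilon_0$ is small enough. We identify $\mathcal M_w$ with $S$ by radial projection.

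*Step 2: the densities.* Start from $f_1^0=1+\theta x_1$ and $f_2^0=1-\theta x_1$ on $S$. Their energy distance is
$$D_0=-\frac{4\theta^2}{d+1}\iint\rho_0(x,y)\langle x,y\rangle\,dV_0\,dV_0>0,\tag{3}$$
because $\rho_0$ is strictly decreasing in $\langle x,y\rangle$, which has mean zero.

Let $0\le\xi_j\le1$ be smooth, equal to one on the core, and supported in $B(c_j,2\theta h)$. Let $\xi_j'\le Ch^{-d}$ be a smooth probability density supported in $B(c_j,h)\setminus B(c_j,h/2)$. For numbers $t_j\in[a',b']$, set
$$f_i=f_i^0+\sum_j\Big\{\xi_j(t_j-f_i^0)-\xi_j'\int\xi_j(t_j-f_i^0)\,dV_0\Big\},\qquad i=1,2.$$
These densities have three properties:

- on $A_j$ they are affine functions of $t_j$;
- on the core of $A_j$ they both equal $t_j$;
- each cell has the same mass under $f_i$ as under $f_i^0$.

On the support of $\xi_j$, $f_i$ is a convex combination of $t_j$ and $f_i^0$. Elsewhere it is $1+O(\theta)$. Thus $a'\le f_i\le b'$ for small $\theta$. Let $\mu=f_1V_0$ and $\nu=f_2V_0$, carried to $\mathcal M_w$. The volume element of $\mathcal M_w$ is $(1+O(h^2))\,dV_0$, so (B2) holds.

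*Step 3: two priors.* Let $y_0,\dots,y_k$ be the extremal points of the Chebyshev polynomial of degree $k$, transplanted to $[a',b']$. Let $l_0,\dots,l_k$ be their Lagrange basis. The signs of $l_i(0)$ alternate, as do the values $\pm1$ of that polynomial at the $y_i$. Interpolating it at $0$ therefore gives
$$\eta^{-1}:=\sum_i|l_i(0)|=\cosh(k\beta')\le e^{k\beta'}.$$
Under the prior $\Pi_\pm$, let the pairs $(t_j,\sigma_j)$ be independent, and equal to $(y_i,\pm\operatorname{sign}l_i(0))$ with probability $\eta|l_i(0)|$. The law of $t_j$ is the same under both priors. For every polynomial $Q$ of degree at most $k$,
$$E_\pm[\sigma_jQ(t_j)]=\pm\eta\,Q(0).\tag{4}$$

*Step 4: the priors cannot be distinguished.* The data are determined by the labelled radial projections of the observations, together with the signs $\sigma_j$ of those cores that contain a projection. The mixture density of these variables is a product over cells.

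Consider a cell with at most $k$ points, and let $Q(t_j)$ be the product of their densities. It is a polynomial of degree at most $k$. If the core is empty, the cell contributes $E_\pm Q(t_j)$, which is the same under both priors. If the core is occupied and has sign $\sigma$, the cell contributes
$$\tfrac12E_\pm Q(t_j)+\tfrac12\sigma E_\pm[\sigma_jQ(t_j)].$$
In this case $Q$ has a factor $t_j$, so the second term vanishes by (4). The two mixture laws $P_\pm$ thus agree on the event that no cell has more than $k$ points.

There are $O(h^{-d})$ cells, each of probability at most $C_2h^d$. A union bound gives
$$\operatorname{TV}(P_+,P_-)\le CN(C_2Nh^d)^k.$$
Choose
$$k=\Big\lceil\sqrt{2\log N/(d\beta')}\Big\rceil,\qquad C_2Nh^d=(N\log N)^{-1/k}.$$
Then $\operatorname{TV}(P_+,P_-)\to0$, and
$$\delta:=\epsilon_0h^2\eta\ge C^{-1}N^{-2/d}\exp\Big\{-\frac{2\log(N\log N)}{dk}-k\beta'\Big\}=\Delta_N(\kappa'+o(1)).\tag{5}$$

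*Step 5: the oracle statistics differ.* Let $\bar{\mathcal M}\subset\mathbb R^{d+2}$ be the graph of $R\sum_jw_j$ over $S$, with metric $\bar g$ and distance $\bar\rho$. It is deterministic and satisfies (B1) in $\mathbb R^{d+2}$. The $w_j$ have disjoint supports, so $\bar g=g_0+R^2\,dw\otimes dw$ for every choice of signs. The metric of $\mathcal M_w$ is therefore
$$g_w=(1+w)^2g_0+R^2\,dw\otimes dw=(1+w)^2\bar g+O(h^4).$$
Under $\Pi_\pm$, put $\varphi=w\mp\delta$. Then
$$(1\pm\delta)^{-2}g_w=\bar g+2\varphi\bar g+O(h^4),\qquad(1\pm\delta)^2\bar g=g_w-2\varphi g_w+O(h^4).\tag{6}$$

Let $\|\varphi\|_*$ be the supremum of $\int\varphi\psi\,dV_0$ over all $1$-Lipschitz $\psi$ with $|\psi|\le1$. By (4) with $Q=1$, the integrals $\int_{A_j}\varphi\,dV_0$ are centered. They are also independent and of size $O(h^{d+2})$. Group the cells into $O(h^{-d/2})$ blocks of diameter $O(h^{1/2})$, each containing $O(h^{-d/2})$ cells. Replacing $\psi$ by a constant on each block gives
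$$E_\pm\|\varphi\|_*\le C(h^{5/2}+h^{2+d/4})\le Ch^{5/2}.$$

Apply Lemma A.2 on $\bar{\mathcal M}$ to the first metric in (6), and on $\mathcal M_w$ to the second. In each case, split the perturbation with the partition of unity. Both manifolds are parametrized by $S$ with bounded second derivatives, so the metric coefficients and the Jacobians of their charts have bounded Lipschitz constants. The convolution terms in the lemma are therefore at most $C(\ell^{-d-1}\|\varphi\|_*+h^4)$.

The two applications bound the positive and the negative part of $\rho-(1\pm\delta)\bar\rho$. With $\ell=h^{1/(4d+4)}$, they give
$$E_\pm\iint|\rho-(1\pm\delta)\bar\rho|\,dV_0\,dV_0\le C(h^{9/4}+\ell^{1/6}h^2)=o(\delta).$$
The last step holds because $h$ decays polynomially in $N$, whereas $\eta=N^{-o(1)}$.

Let $\bar T$ be the statistic (1) computed with $\bar\rho$ from the radial projections. It is a function of the data. Since the densities are bounded, the last display yields
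$$E_\pm|T_{nm}-(1\pm\delta)\bar T|=o(\delta).$$
Moreover, $\bar T\to D_0$ in probability. Indeed, $\bar\rho\to\rho_0$ uniformly, and $f_i$ is obtained from $f_i^0$ by moving mass within cells. Hence $\pm(T_{nm}-\bar T)\ge\delta D_0/2$ with $P_\pm$-probability tending to one.

For every estimator $T'$, Step 4 gives
$$P_+(T'\le\bar T)+P_-(T'>\bar T)\ge1-o(1).$$
Under one of the two priors, therefore, $|T'-T_{nm}|\ge\delta D_0/2$ with probability at least $1/2-o(1)$. Since $\kappa'<s$, the result follows from (5). □

The theorem also determines how well the population quantity can be estimated.

**Corollary 3.1.** *In the model (B1)–(B3), the risk $\inf\sup E|T'-D(\mu,\nu)|$ is of order $N^{-1/2}$ for $2\le d\le4$, and equals $\Delta_N(\kappa+o(1))$ for $d\ge5$. For $2\le d\le4$, the statistic of Theorem 3.1(a) with $0<s<\kappa$ satisfies $\sup E\sqrt N|\tilde T_{nm}-T_{nm}|\to0$.*

*Proof.* The oracle statistic has bias $O(1/N)$, and changing one observation changes it by $O(1/N)$. Hence $E|T_{nm}-D(\mu,\nu)|\le CN^{-1/2}$. For fixed $s>0$, the ratio $\Delta_N(s)/N^{-1/2}$ tends to zero if $d\le4$ and to infinity if $d\ge5$. Theorem 3.1 now gives all claims except the parametric lower bound.

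For that bound, use the densities $1\pm\theta x_1$ on $S$ at the parameter values $\theta$ and $\theta+N^{-1/2}$. The two sample laws have bounded Kullback–Leibler divergence. By (3), their energy distances differ by order $N^{-1/2}$. Le Cam's two-point inequality completes the proof. □

## 4. Discussion

### 4.1. The role of the densities

The constant $\kappa$ depends on the density bounds only through $b/a$, and tends to zero as $b/a\to\infty$. Condition (A2) of [6] specifies only a lower bound on the densities. If the upper bound is dropped from (B2), the minimax error in approximating $T_{nm}$ becomes $N^{-2/d}\exp\{o(\sqrt{\log N})\}$. The lower bound follows from Theorem 3.1(b) by letting $b\to\infty$. The upper bound is attained by the pilot alone, whose distances have uniform error $O(H^2)$ by Lemma A.1.

### 4.2. Scope of the results

The lower bound is a minimax statement, and its densities oscillate on a scale that shrinks with $N$. It does not exclude faster rates at a fixed triple $(\mathcal M,\mu,\nu)$, or over densities with a prescribed smoothness. It concerns the value of the statistic and of the energy distance, and does not limit the power of tests of $\mu=\nu$. Finally, Algorithm 1 optimizes over manifolds, and we do not claim that it is computationally efficient.

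## Appendix

### Technical details

The first lemma collects standard consequences of positive reach. The pilot is a version of the local convex hull estimator of [8].

**Lemma A.1.** *Let $\mathcal M\in\mathfrak M$, and let $r$ and $H$ be small enough.*

*(a) The second fundamental form and the diameter of $\mathcal M$ are at most $C$. Balls of radius $t\le r$ centered on $\mathcal M$ have volume of order $t^d$. In a neighborhood of fixed size of each of its points, $\mathcal M$ is a graph over the tangent plane with second derivatives at most $C$.*

*(b) $\mathcal M$ has an atlas that is also an atlas of every $\mathcal M'\in\mathfrak M$ with $d_H(\mathcal M,\mathcal M')\le H^2$. The graphs satisfy $|u'-u|\le CH^2$ and $|\nabla u'-\nabla u|\le CH$. The nearest-point projection $\pi:\mathcal M'\to\mathcal M$ is a $\mathcal C^1$ diffeomorphism that multiplies lengths by $1+O(H^2)$.*

*(c) From $\lfloor n/2\rfloor$ observations with density at least $a$, one can choose $\mathcal M_0\in\mathfrak M$ such that $d_H(\mathcal M_0,\mathcal M)\le H^2/2$ with probability at least $1-n^{-2}$.*

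*Proof.* For (a), see [9, 12, 2].

For (b), let $v$ be a unit tangent vector at $x'\in\mathcal M'$. The point $x'+Hv$ is within $O(H^2)$ of $\mathcal M'$, hence of $\mathcal M$, and hence of the affine tangent plane of $\mathcal M$ at $\pi x'$. So the tangent planes at $x'$ and $\pi x'$ make an angle $O(H)$. Charts tangent to $\mathcal M$ at the points of an $r/2$-net then have the stated properties.

The differential of the projection at $x'$ is the orthogonal projection onto $T_{\pi x'}\mathcal M$, up to $O(H^2)$. Thus $\pi$ is a local diffeomorphism with the stated distortion, and it is onto because $\mathcal M$ is connected. Two points with the same image would span a chord of length $O(H^2)$ normal to $\mathcal M$. Such a chord is nearly tangent to $\mathcal M'$ by (a), which contradicts the angle bound.

For (c), a covering argument shows that, with the stated probability, the sample is $t$-dense in $\mathcal M$ for $t=C(\log n/n)^{1/d}$. Let $\mathcal K$ be the union of the convex hulls of its subsets of diameter at most $8t$. By (a), $\mathcal K$ lies within $O(t^2)$ of $\mathcal M$.

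Conversely, fix $x\in\mathcal M$. For every unit tangent vector $v$ at $x$, some observation $X$ within $4t$ of $x$ has $\langle X-x,v\rangle>0$. The tangential projections of these observations therefore contain $x$ in their convex hull, and $x$ is within $O(t^2)$ of $\mathcal K$. Choose $\mathcal M_0$ to minimize $d_H(\cdot,\mathcal K)$ over $\mathfrak M$ to within $t^2$, and take $C_1$ large. □

The next lemma shows that distances respond, on average, mainly to the slowly varying part of a change of metric.

**Lemma A.2.** *Let $\mathcal M\in\mathfrak M$ have metric $g$ and an atlas. For each chart, let $E_\alpha$ be a continuous field of symmetric $d\times d$ matrices supported in $B_{2r}$, regarded as a tensor on $\mathcal M$. Suppose that $g'=g+2\sum_\alpha E_\alpha$ is positive definite. Then, for all $\ell>0$ below a fixed constant,*
$$\iint(\rho_{g'}-\rho_g)_+\,dV\,dV\le C\sum_\alpha\big(\|E_\alpha*\chi_\ell\|_{L^1}+\ell^{1/6}\|E_\alpha\|_\infty\big).$$

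*Proof.* The argument uses only the bounds on the charts, the second fundamental form, the volume and the diameter. By $\mathcal C^2$ approximation, keeping the matrices $E_\alpha$ fixed, we may assume that $\mathcal M$ is smooth.

Let $\gamma$ be a unit-speed minimizing $g$-geodesic from $x$ to $y$. Since $\sqrt{1+2t}\le1+t$,
$$\rho_{g'}(x,y)-\rho_g(x,y)\le\sum_\alpha\int_\gamma E_\alpha(\dot\gamma,\dot\gamma).$$
It therefore suffices to bound
$$\mathcal I(E)=\iint\Big|\int_\gamma E(\dot\gamma,\dot\gamma)\Big|\,dV(x)\,dV(y)$$
for one chart and $\|E\|_\infty\le1$.

View a tensor $F$ as a function on the unit tangent bundle $S\mathcal M$, and let $F^{[t]}$ be its average along the geodesic flow over time $[0,t]$. Replacing $F$ by $F^{[t]}$ changes its integral along any geodesic by at most $2t\|F\|_\infty$. Write $y$ in polar coordinates about $x$. The Jacobian is bounded by Bishop's comparison theorem, since the curvature and diameter are bounded. The geodesic flow preserves the Liouville measure, so
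$$\mathcal I(F)\le C\|F\|_{L^1(S\mathcal M)},\qquad\mathcal I(F)\le C\|F^{[t]}\|_{L^1(S\mathcal M)}+Ct\|F\|_\infty.\tag{7}$$

Now use the uniformly convergent decomposition
$$E=E*\chi_\ell+\sum_{s=\ell,\,\ell/2,\,\dots}F_s,\qquad F_s=E*(\chi_{s/2}-\chi_s).$$
The first bound in (7) handles $E*\chi_\ell$. It remains to show that $\mathcal I(F_s)\le Cs^{1/6}$.

We have $|F_s|\le2$ and $|\nabla F_s|\le C/s$. Geodesics have bounded acceleration in $\mathbb R^p$. So a geodesic with initial coordinates $(x,v)$ has position $x+tv+O(t^2)$ and velocity $v+O(t)$ at time $t$. With $\mathcal A_yF(x)=\int_0^1F(x+\lambda y)\,d\lambda$, this gives
$$F_s^{[t]}(x,v)=v^\top\mathcal A_{tv}F_s(x)\,v+O(t^2/s+t).$$
For small $t$, the left side vanishes unless the geodesic starts over $B_{3r}$.

Put $t_0=s^{2/3}$, and average the second bound in (7) over $t\in[t_0,2t_0]$. For each $x$, the variable $y=tv$ then has density at most $Ct_0^{-d}$ on $B_{2t_0}$. By the Cauchy–Schwarz inequality,
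$$\mathcal I(F_s)\le C\Big(t_0^{-d}\int_{B_{2t_0}}\|\mathcal A_yF_s\|_{L^2}^2\,dy\Big)^{1/2}+Cs^{1/3}.$$
The Fourier multiplier of $\mathcal A_y$ has squared modulus at most $\min\{1,4(\xi\cdot y)^{-2}\}$. Its average over $B_{2t_0}$ is at most $C/(t_0|\xi|)$. Also, $|\hat\chi(s\xi/2)-\hat\chi(s\xi)|^2\le Cs|\xi|$. By Plancherel's theorem, the first term above is at most $C(s/t_0)^{1/2}\|E\|_{L^2}\le Cs^{1/6}$. □

**Lemma A.3.** *Let $\mathcal M$ and $\mathcal M'$ be candidates for the same pilot. Let $\rho'$ be the geodesic distance of $\mathcal M'$, and $\pi'$ the nearest-point projection onto it. Then*
$$\iint_{\mathcal M^2}|\rho'(\pi'x,\pi'y)-\rho(x,y)|\,dV\,dV\le C\big(\|\Theta^{\mathcal M'}-\Theta^{\mathcal M}\|+L^{1/6}H^2+H^3/L\big).$$

*Proof.* Let $\Psi:\mathcal M\to\mathcal M'$ be the inverse of the projection in Lemma A.1(b). Then $\Psi=\mathrm{id}+\omega$, where $\omega$ is a $\mathcal C^1$ normal field with $|\omega|\le H^2$. Put $\mathcal E=(\Psi^*g'-g)/2$, where $g$ and $g'$ are the two metrics. This tensor is continuous and of size $O(H^2)$.

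In a chart, write $w=u'-u$ and $\hat v=(v,\partial_vu)$, and let $P^\perp$ be the normal projection at $(x,u(x))$. The image of this point under $\Psi$ is $(x',u'(x'))$ with $|x'-x|\le H^2$. Also, $d\Psi\hat v=(v',\nabla u'(x')v')$ with $v'=v+O(H)$, and the tangential part of $d\omega\,\hat v$ is $O(H^2)$. Since $|\nabla w|\le CH$, Taylor's formula gives
$$\omega=P^\perp(0,w(x))+O(H^3),\qquad d\omega\,\hat v=P^\perp(0,\partial_vw(x))+O(H^2).$$
Differentiating $\langle\hat v,\omega\rangle=0$ gives $\langle\hat v,d\omega\,\hat v\rangle=-\langle(0,\partial_v^2u),\omega\rangle$. The lower right block of $P^\perp$ is $(I+\nabla u\nabla u^\top)^{-1}=G+O(H)$. Therefore
$$\mathcal E(v,v)=\langle\hat v,d\omega\,\hat v\rangle+\tfrac12|d\omega\,\hat v|^2=-w^\top G\,\partial_v^2u+\tfrac12\,\partial_vw^\top G\,\partial_vw+O(H^3).\tag{8}$$

On the other hand, replacing $z$ by $z+w$ in (2) changes the expression in braces by
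$$-w^\top G\,\partial_v^2u_0+\partial_vw^\top G\,\partial_vz+\tfrac12\,\partial_vw^\top G\,\partial_vw.$$
Integrate the middle term by parts. The derivative falling on $\chi_LG$ contributes $O(H^3/L)$, and what remains is $-w^\top G\,\partial_v^2z$. Since $u=u_0+z$, comparison with (8) shows that
$$\Theta^{\mathcal M'}_{\alpha,v}-\Theta^{\mathcal M}_{\alpha,v}=\mathcal E(v,v)*\chi_L+O(H^3/L).$$

The directions $e_i+e_j$ determine a symmetric matrix, and $(\zeta_\alpha\mathcal E)*\chi_L=\zeta_\alpha(\mathcal E*\chi_L)+O(LH^2)$. Lemma A.2, with $E_\alpha=\zeta_\alpha\mathcal E$ and $\ell=L$, now gives the claimed bound for the positive part of $\rho'(\Psi x,\Psi y)-\rho(x,y)$.

The vector $x-\Psi x$ is within $O(H^3)$ of a normal vector of $\mathcal M'$ at $\Psi x$. Hence $|\pi'x-\Psi x|=O(H^3)$, and $\Psi$ may be replaced by $\pi'$. For the negative part, exchange the two manifolds, so that $\Psi$ becomes the inverse of $\pi'|_{\mathcal M}$. Then change variables by $\pi'$, whose Jacobian is $1+O(H^2)$. □

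The last lemma constructs the estimates used in Step 2 of Algorithm 1.

**Lemma A.4.** *Let $s<\kappa$ and fix a pilot. There are estimators $\hat\Theta_{\alpha,v}(c)$, based on $\lfloor n/2\rfloor$ observations and measurable in $c$, such that*
$$E|\hat\Theta_{\alpha,v}(c)-\Theta^{\mathcal M}_{\alpha,v}(c)|\le C\Delta_n(s)$$
*for all $\alpha,v,c$, all candidates $\mathcal M$ and all $\mu$ satisfying (B2).*

*Proof.* Choose $0<a_1<a$, $b_1>b$ and $\epsilon>0$ so that $\beta_1=\beta(a_1,b_1)$ satisfies
$$\kappa_1:=\sqrt{8(1-\epsilon)\beta_1/d}>s.$$
An observation in the chart reveals a pair $(x,z(x))$. On $B(c,2L)$, the density of $x$ is $Jq(x)$, where $J=\det(I+\nabla u_0^\top\nabla u_0)^{1/2}(c)$ is known and $a_1\le q\le b_1$. This holds because the volume element there is $J(1+O(L))\,dx$. Recall that $|z|\le CH^2$, $|\nabla z|\le CH$ and $|\nabla^2z|\le C$.

*Decomposition by scale.* Let $\phi$ be a vector of $d+1$ affine functions that are orthonormal in $L^2(\chi)$. For $0\le j\le j_*$, put $h_j=2^{-j}n^{-1/d}$. For $x\in B(c,L)$, define
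$$\Gamma_j(x)=\int\chi_{h_j}(y-x)\,\phi\phi^\top q(y)\,dy,\qquad\Lambda_j(x)=\int\chi_{h_j}(y-x)\,\phi\,z(y)^\top q(y)\,dy,$$
where $\phi$ is evaluated at $(y-x)/h_j$. The spectrum of $\Gamma_j$ lies in $[a_1,b_1]$. Derivatives fall on the smooth kernel, so $|\nabla^i\Gamma_j^{-1}|\le Ch_j^{-i}$ for $i\le2$.

The population local linear fit $z_j^\top=\phi(0)^\top\Gamma_j^{-1}\Lambda_j$ reproduces affine functions. Subtracting the linear Taylor polynomial of $z$ at the point of evaluation gives
$$|\nabla^i(z_j-z)|\le Ch_j^{2-i},\qquad i=0,1,2.$$

Set $z_{-1}=0$ and $G_c(x)=\chi_L(c-x)G(x)$. Integration by parts shows that the values of (2) at $z_j$ and $z_{j-1}$ differ by $\int I_j\,dx$, where
$$I_j=-(z_j-z_{j-1})^\top\Big[G_c\,\partial_v^2u_0+\tfrac12\,\partial_v\big\{G_c\,\partial_v(z_j+z_{j-1})\big\}\Big].$$
The bracket is supported in $B(c,L)$ and is $O(L^{-d})$, since $H\le L$. The same identity applies to the pair $z,z_{j_*}$. Hence
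$$\Theta^{\mathcal M}_{\alpha,v}(c)=\sum_{j=0}^{j_*}\int I_j\,dx+O(h_{j_*}^2),\qquad|I_j|\le CL^{-d}h_j^2\log n.\tag{9}$$
The factor $\log n$ covers the case $j=0$, and the remainder is $o(\Delta_n(s))$.

*Polynomial approximation.* Fix $j$ and write $h=h_j$. By a *moment* we mean a quantity $h^{-d}E\psi_x(X_1)$, where $\psi_x$ is a known function that, on $\mathcal M$, is bounded by $C$ and vanishes except over $B(x,2h)$. For $i\le2$, the entries of $h^i\nabla^i\Gamma$ and $H^{-2}h^i\nabla^i\Lambda$ at levels $j$ and $j-1$ are moments.

Put $W=\det\Gamma_j\det\Gamma_{j-1}$, omitting the second factor if $j=0$. By Cramer's rule, $Q_j=W^4I_j$ is a polynomial in boundedly many moments, of degree at most a constant $K_0$. Its coefficients are known functions of $x$, bounded by $CL^{-d}H^4h^{-2}=n^{-2/d+o(1)}$. Its value satisfies $|Q_j|\le C|I_j|$.

Let $\mathrm{Ch}_i$ denote the Chebyshev polynomials. The Poisson kernel identity gives, for $t\in[a_1,b_1]$,
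$$\frac1t=\frac1{\sqrt{a_1b_1}}\Big\{1+2\sum_{i\ge1}e^{-i\beta_1}\,\mathrm{Ch}_i\Big(\frac{a_1+b_1-2t}{b_1-a_1}\Big)\Big\}.$$
This applies to $\Gamma_j$ and $\Gamma_{j-1}$, and each resulting matrix $\mathrm{Ch}_i$ has norm at most one. Now $W^{-4}$ is a polynomial of bounded degree in the entries of their inverses. Insert the series, and keep the products whose indices sum to at most $k$. The result is a polynomial $P_j$ of degree at most $k$ in the moments. Its coefficients have absolute sum at most $C^{k+1}$, and
$$|P_j-W^{-4}|\le C(k+1)^Ce^{-k\beta_1}.$$

Choose $k=j_*$ if $j=0$, and otherwise
$$k=\min\Big\{j_*,\Big\lfloor\frac{(1-\epsilon)\log n}{jd\log2}\Big\rfloor\Big\}.$$
By (9),
$$\Big|\int(Q_jP_j-I_j)\,dx\Big|\le(\log n)^Cn^{-2/d}\exp(-2j\log2-k\beta_1).\tag{10}$$
If $k=j_*$, then $k\beta_1\ge\kappa_1\sqrt{\log n}$ for large $n$. Otherwise, the arithmetic–geometric mean inequality gives $2j\log2+k\beta_1\ge\kappa_1\sqrt{\log n}-\beta_1$. Since $\kappa_1>s$, the sum of (10) over $j$ is $O(\Delta_n(s))$.

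*Unbiased estimation.* Split the observations into $K=k+K_0$ groups of size at least $n/(4K)$. In each monomial of $Q_jP_j$, replace the $i$th factor by its empirical mean in the $i$th group, and then integrate over $x$. This gives an unbiased estimator $U_j$ of $\int Q_jP_j\,dx$.

A monomial of degree $l$, with coefficient bounded by $A$, yields an $l$-sample U-statistic. Consider the conditional expectation of its kernel given $i\ge1$ arguments. Because of the integration over $x$, it is bounded by $AC^lh^{-d(i-1)}$. It vanishes unless these arguments lie in the chart with coordinates within $4h$ of each other, an event of probability at most $(Ch^d)^{i-1}$. By the Hoeffding decomposition and $nh^d\le1$, the variance is at most
$$A^2C^l\sum_{i=1}^l\binom li\Big(\frac{4K}n\Big)^ih^{-d(i-1)}\le A^2(CK)^Kn^{-1}(nh^d)^{-K}.$$

Here $K=O((\log n)^{2/3})$, so $(CK)^K=n^{o(1)}$. By the choice of $k$, we also have $(nh^d)^{-K}=2^{jdK}\le n^{1-\epsilon+o(1)}$. Summing standard deviations over the monomials gives
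$$\operatorname{sd}(U_j)\le n^{-2/d-\epsilon/2+o(1)},$$
uniformly in $j$. Thus $\hat\Theta_{\alpha,v}(c)=\sum_{j=0}^{j_*}U_j$ has the stated risk. □
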